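# Tubular Neighborhoods of Fréchet Regular Sets and a Normal Form for Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a compact subset of $\mathbb R^n$ is Fréchet regular (subsmooth) if and only if Federer's tubular neighborhood theorem holds for it after a continuous conformal change of metric. This means that each nearby point is joined to the set by a unique shortest path, and that each unit normal is, uniformly, the initial direction of exactly one maximal such path. No rate is imposed in the regularity assumption. We apply this to $\mathcal C^1$ systems $\phi(x)\in K$ in finitely many variables, with $K$ Fréchet regular. Such a system has a local error bound if and only if a local homeomorphism with linearly bounded displacement turns its residual into the function $(x,v)\mapsto|v|$ on the set of Karush-Kuhn-Tucker pairs.

**AMS classification numbers:** 49J52, 49J53, 90C31, 53C22

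**Key-words:** Error bounds, inner conditions, subsmooth sets, positive reach, tubular neighborhoods, change of metric.

## 1 Introduction and notations

A system $\phi(x)\in K$ with solution set $S$ has an error bound at $\bar x\in S$ if $\tau d_S\le d_K\circ\phi$ near $\bar x$ for some $\tau>0$. Extending work of Zheng and Ng [20], Azé [2] characterized this property, for $\phi$ of class $\mathcal C^1$ and $K$ Fréchet regular, by an inner condition, which involves only normal vectors at points of $S$. He also showed that an error bound makes $S$ Fréchet regular. We ask how much more these inner data determine. Do they describe a whole neighborhood of $S$, together with the residual $d_K\circ\phi$?

For a closed convex set, the map $(x,v)\mapsto x+v$ is a homeomorphism from the normal bundle onto the space [14]. Near the zero section, the same holds for sets of positive reach, also called prox-regular sets [9, 17]. It fails for $\mathcal C^1$ data, as the epigraph of $-|t|^{3/2}$ shows. A smooth change of metric does not help, since positive reach is independent of the smooth Riemannian metric [4].

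Several substitutes are known. For a $\mathcal C^1$ submanifold, Whitney [19] replaced the normal spaces by a smooth field of nearly normal spaces. This relies on the normal cones being subspaces of constant dimension. One can also follow the generalized gradient of $d_S$ [12], whose norm was recently shown to tend to $1$ near a compact $\mathcal C^1$ submanifold [5], but its trajectories may merge. Almost straight paths inside amenable sets are constructed in [11].

Our main result, Theorem 4.1, states that a *continuous* conformal change of metric restores the tubular neighborhood theorem for every compact Fréchet regular subset of $\mathbb R^n$, and for no other compact set. (Conformal changes of metric were applied to error bounds, for another purpose, in [3].) Theorem 5.1 deduces a local normal form for the residual of a system in finitely many variables that has an error bound. For such systems, the inner data form a complete topological invariant of the residual.

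The difficulty is that the defects of convexity need not be summable over the scales, so a trajectory may turn indefinitely as it approaches $S$. We avoid this by moving only within a subspace of least dimension that nearly contains the neighboring normals. In the corresponding slices of $S$ the defects become summable. The proof borrows four ideas:

- the regularization of Lasry and Lions [10];
- the sorting of scales by an approximate dimension, as in [6];
- the successive choice of tolerances used in shrinking arguments [7];
- corrugations in the manner of Nash [15].

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ and $B_r[x]$ for open and closed balls, and $\Pi_L$ for the orthogonal projection onto a subspace $L$. The letter $C$ denotes constants depending only on $n$, and $\varphi_\epsilon$ is a standard mollifier supported in $B_\epsilon(0)$.

- For a closed set $S\subset\mathbb R^n$, $N_S(x)$ is the limiting normal cone. We set
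$$\mathcal N_r=\{(x,v):x\in S,\ v\in N_S(x),\ |v|<r\},\qquad \Sigma=\{(x,v):x\in S,\ v\in N_S(x),\ |v|=1\}.$$
The set $\Sigma$ is closed.

- Following [2], a closed subset $K$ of a Banach space is *Fréchet regular* at $\bar y$ if its Fréchet and Clarke normal cones at $\bar y$ coincide and if, for every $\varepsilon>0$,
$$\langle\xi,y'-y\rangle\le\varepsilon\|\xi\|\,\|y'-y\|\tag{1.1}$$
for all $y,y'\in K$ near $\bar y$ and all Fréchet normals $\xi$ at $y$. In $\mathbb R^n$, (1.1) passes to limiting normals and implies that the three normal cones coincide at $\bar y$. When required at every point, this property is the subsmoothness of [1].

- We abbreviate $d=d_S$ and call $[d=r]$ the *level* $r$. For each $z$ we fix a nearest point $\pi(z)\in S$. For $z\notin S$ we set $\nu(z)=(z-\pi(z))/d(z)$, so that $(\pi(z),\nu(z))\in\Sigma$. Since $d\le|\cdot-\pi(z)|$ with equality at $z$, we have $\nabla d=\nu$ a.e. outside $S$. For the same reason, every Lipschitz curve $\gamma$ outside $S$ satisfies
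$$(d\circ\gamma)'=\langle\nu(\gamma),\gamma'\rangle\quad\text{a.e.}\tag{1.2}$$

## 2 Error bounds in slices and an outward field

Until Theorem 4.1, $S\subset\mathbb R^n$ is nonempty, compact and Fréchet regular at each of its points. By compactness, for every $\varepsilon>0$ and every small enough $R>0$,
$$\langle v,y-x\rangle\le\varepsilon|v||y-x|\quad\text{for }x,y\in S,\ |x-y|\le200R,\ v\in N_S(x).\tag{2.1}$$
In this section we fix $0<\varepsilon\le\mu\le1/2$, such an $R$, and a subspace $L$. We set $D_R=[0<d<R]$ and $S_y=S\cap(y+L)$.

**Lemma 2.1** *If $u\in N_S(x)$, $u'\in N_S(x')$ and $|x-x'|\le200R$, then*
$$|u-u'|\le|x+u-x'-u'|+\varepsilon(|u|+|u'|).$$

*Proof.* Let $b=\varepsilon(|u|+|u'|)$. By (2.1), $\langle u-u',x-x'\rangle\ge-b|x-x'|$. Hence
$$|x+u-x'-u'|^2\ge|u-u'|^2+|x-x'|^2-2b|x-x'|\ge|u-u'|^2-b^2.\qquad■$$

**Definition 2.1** *For $z\in D_R$, let $\mathcal V(z)$ be the compact set of those $v$ such that $(x,v)\in\Sigma$ for some $x\in B_{100d(z)}[z]$.*

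*(a) $L$ is $\mu$-admissible at $z$ if $d_L(v)<\mu$ for every $v\in\mathcal V(z)$.*

*(b) $L$ is $m$-full at $z$ if $\max_{v\in\mathcal V(z)}|\langle v,\xi\rangle|\ge m|\xi|$ for every $\xi\in L$.*

Admissibility yields an error bound for the slices.

**Lemma 2.2** *Let $L$ be $\mu$-admissible at $z$ and let $|y-z|\le20d(z)$. Then $S_y\ne\emptyset$, and every point $c\in S_y$ nearest to $y$ satisfies*
$$|y-c|\le2d(y),\qquad|c-\pi(y)|\le C\mu\,d(y).$$

*Proof.* Let $y'$ minimize $d+(1-\mu^2)|\cdot-y|$ on $y+L$. Then
$$d(y')+(1-\mu^2)|y'-y|\le d(y)\le21d(z).$$
If $y'\notin S$, it follows that $\nu(y')\in\mathcal V(z)$, so $|\Pi_L\nu(y')|>\sqrt{1-\mu^2}>1-\mu^2$. A small move along $-\Pi_L\nu(y')$ then decreases the minimized function, which is impossible. Thus $y'\in S_y$, and $|y-c|\le d(y)/(1-\mu^2)$. On the other hand, (2.1) gives
$$|y-c|^2\ge d(y)^2+|c-\pi(y)|^2-2\varepsilon d(y)|c-\pi(y)|.$$
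Comparing the two estimates proves the last assertion. ■

For a nonempty compact set $A$, the function
$$h_A(w)=\tfrac12|w|^2-\tfrac12d_A(w)^2=\max_{c\in A}\big(\langle w,c\rangle-\tfrac12|c|^2\big)$$
is convex, and $\partial h_A(w)$ is the convex hull of the points of $A$ nearest to $w$. If $S_z\neq\emptyset$, Minty's theorem gives a unique pair $(w,p)$ with
$$p\in\partial h_{S_z}(w),\qquad w+p=2z.\tag{2.2}$$
Both points lie in $z+L$. We define
$$Y_L(z)=z-p=w-z\in L.$$
For $x\in S_z$ we have $x\in\partial h_{S_z}(x)$. Monotonicity therefore gives $|z-x|^2-|Y_L(z)|^2=\langle w-x,p-x\rangle\ge0$. Consequently,
$$|Y_L(z)|\le|z-x|\quad\text{and}\quad\langle p-x,z-x\rangle\ge0\qquad\text{for }x\in S_z.\tag{2.3}$$

**Lemma 2.3** *Let $L$ be $\mu$-admissible at $z$. Then:*

*(a) $|Y_L(z)-d(z)\nu(z)|\le C\mu\,d(z)$.*

*(b) If $z'=z+\xi+q$ with $\xi\in L$, $q\in L^\perp$ and $|z'-z|\le d(z)/2$, then*
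$$|Y_L(z')-Y_L(z)|^2\le|\xi|^2+Cd(z)|q|.$$
*In particular, $Y_L$ is continuous at $z$.*

*Proof.* (a) By (2.3) and Lemma 2.2, $|w-z|\le2d(z)$. Applying Lemma 2.2 at $w$ gives $|p-\pi(w)|\le C\mu d(z)$. The vector $u=(w-\pi(w))/2$ is normal to $S$ at $\pi(w)$, and
$$|Y_L(z)-u|=|z-\pi(w)-u|=\tfrac12|p-\pi(w)|.$$
We conclude by applying Lemma 2.1 to $(\pi(w),u)$ and $(\pi(z),d(z)\nu(z))$.

(b) Let $A=S_z$ and $A'=S_{z'}-q$. Let $(w',p')$ be the pair (2.2) of $z'$, with both points translated by $-q$. Then $w,w'\in B_{4d(z)}[z]$, and at these two points $d_A$ and $d_{A'}$ are at most $8d(z)$.

We have $d(c+q)\le|q|$ for $c\in A$, and $d(c')\le|q|$ for $c'\in A'$. Apply Lemma 2.2 to $c+q$ and $c'$, where $c$ and $c'$ are nearest to $w$ or to $w'$. This gives $|d_A-d_{A'}|\le2|q|$, hence $|h_A-h_{A'}|\le Cd(z)|q|$, at both $w$ and $w'$. By the subgradient inequalities,
$$|\xi|^2-|Y_L(z')-Y_L(z)|^2=\langle p'-p,w'-w\rangle\ge(h_{A'}-h_A)(w')-(h_{A'}-h_A)(w)\ge-Cd(z)|q|.\qquad■$$

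The estimates of the next lemma do not depend on the duration $T$. The whole construction rests on this fact.

**Lemma 2.4** *Given $m,\theta\in(0,1/2]$, there is $\mu(m,\theta)>0$, depending only on $n,m,\theta$, such that the following holds for $\mu\le\mu(m,\theta)$. Let $z:[0,T]\to D_R$ solve $\dot z=Y_L(z)$, with $L$ being $\mu$-admissible at every $z(t)$ and $m$-full at $z_0=z(0)$. Set $a=d(z_0)$.*

*(a) We have $|d(z(t))\nu(z(t))-ae^t\nu(z_0)|\le\theta ae^t$. In particular,*
$$|\nu(z(t))-\nu(z_0)|\le2\theta,\qquad\tfrac12ae^t\le d(z(t))\le\tfrac32ae^t.$$

*(b) There is $\delta_*>0$, depending only on $n$, such that any other such solution $\tilde z$ with $|\tilde z(0)-z_0|\le\delta a$, $\delta\le\delta_*$, satisfies*
$$|\tilde z(t)-z(t)|\le C\sqrt\delta\,d(z(t)).$$

*Proof.* (a) For small $\mu$, Lemma 2.3 (a) and (1.2) show that the curve has length at most $2R$. Let $x$ be a point of $S_{z_0}$ nearest to $z_0$, so that $|x-\pi(z_0)|\le C\mu a$. Put $r=ae^t$ and $\nu_0=\nu(z_0)$. The curve stays in $z_0+L$, so (2.3) gives $d(z)\le|z-x|\le2r$.

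For $u\in\mathbb R^n$, set $\psi_u=(z-x)/r-u$. Then $\dot\psi_u=-(p-x)/r$, and (2.3) yields
$$\tfrac12\tfrac{d}{dt}|\psi_u|^2\le r^{-1}\langle u,p-x\rangle.\tag{2.4}$$
The point $p$ is a convex combination of points $c\in S_{z_0}$ with $|c-z|\le8d(z)$, hence with $|c-x|\le18r$. For such $c$, and for $(x',v)\in\Sigma$ with $|x'-z_0|\le100a$, (2.1) gives
$$\langle v,c-x\rangle\le\varepsilon|c-x|+2|x-x'|.\tag{2.5}$$
For $(x',v)=(\pi(z_0),\nu_0)$, the right side is at most $C\mu r$. Since $|\psi_{\nu_0}(0)|\le C\mu$, we obtain from (2.4)
$$|\psi_{\nu_0}(t)|^2\le C\mu(1+t).\tag{2.6}$$

For large times we use fullness. Let $k=\dim L$, and choose $v_1,\dots,v_k\in\mathcal V(z_0)$ maximizing $|\det(\Pi_Lv_1,\dots,\Pi_Lv_k)|$ in $L$. By Cramer's rule, each element of $\Pi_L\mathcal V(z_0)$ is a combination of the $\Pi_Lv_i$ with coefficients in $[-1,1]$. Thus
$$\sum_i|\langle v_i,\xi\rangle|\ge m|\xi|\qquad\text{for }\xi\in L.$$
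By (2.5), the numbers $\langle\nu_0,c-x\rangle$ and $\langle v_i,c-x\rangle$ are at most $b=\varepsilon|c-x|+Ca$. It follows that $\langle v_i,c-x\rangle\le2b-|\langle v_i,c-x\rangle|$.

Take $\sigma\in(0,1)$ and $u=\nu_0+\sigma\sum_iv_i$. Since $c-x\in L$,
$$\langle u,c-x\rangle\le(1+2n)b-\sigma m|c-x|\le Ca,$$
provided $(1+2n)\mu\le\sigma m$. Then (2.4) gives $\frac{d}{dt}|\psi_u|^2\le Ce^{-t}$. Using (2.6) before a time $T_0$ and this bound after it, we find, for all $t$,
$$|\psi_{\nu_0}(t)|\le C\big(\sqrt{\mu(1+T_0)}+\sigma+e^{-T_0/2}\big).$$
By Lemma 2.1, $|d(z)\nu(z)-r\nu_0|\le r|\psi_{\nu_0}|+C\mu r$. It remains to choose $\sigma$ small and $T_0$ large, and then $\mu$ small.

(b) Write $\tilde z-z=\xi+q$ with $\xi\in L$ and $q\in L^\perp$. The vector $q$ is constant, and $|q|\le\delta a$. As long as $|\tilde z-z|\le d(z)/2$, Lemma 2.3 (b) gives
$$\tfrac d{dt}|\xi|^2\le|\xi|^2+|Y_L(\tilde z)-Y_L(z)|^2\le2|\xi|^2+C\delta a^2e^t.$$
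Hence $e^{-2t}|\xi|^2\le C\delta a^2$, and (a) gives the stated estimate. For $\delta_*$ small, this estimate keeps $|\tilde z-z|<d(z)/2$ on the whole interval. ■

## 3 Almost straight trajectories

We need a smooth substitute for $\nu$. By Lemma 2.1, the oscillation of $\nu$ on $B_{d(z)^2}(z)$ tends to $0$ with $d(z)$. Let $(\chi_i)$ be a smooth, locally finite partition of unity on $\mathbb R^n\setminus S$, with compact supports. Set
$$\rho_0=\sum_i\chi_i\,(d*\varphi_{\epsilon_i}),\qquad\bar\nu=\nabla\rho_0=\sum_i\chi_i\,(\nu*\varphi_{\epsilon_i})+\sum_i(d*\varphi_{\epsilon_i}-d)\nabla\chi_i.$$
For sufficiently small $\epsilon_i$, we have $|\rho_0-d|\le d^2$, and $\bar\nu-\nu\to0$ as $d\to0$.

Fix $\eta_1\in(0,1/100)$, depending only on $n$ and small enough for (4.2) below. Fix $r_0\le\eta_1$ such that $|\bar\nu-\nu|\le1/100$ on $D=D_{r_0}$.

A Lipschitz curve $\gamma$ in $D$ is *outgoing* if $|\gamma'-\bar\nu(\gamma)|\le1/5$ a.e. This property is preserved under uniform limits in $D$. By (1.2), it implies
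$$|\gamma'|\le5/4,\qquad(d\circ\gamma)'\ge3/4.\tag{3.1}$$
In particular, the sets $\mathcal V(\gamma(t))$ increase with $t$. A *trajectory* of a Borel field $V$ is an outgoing curve with $\gamma'=V(\gamma)$ a.e.

**Proposition 3.1** *For every $\eta\in(0,\eta_1]$ there exist $R=R(\eta)\le r_0$, a Borel field $V$ on $D_R$ and a relatively closed set $\Gamma\subset D_R$ with the following properties.*

*(a) On $D_R$ we have $|\bar\nu-\nu|\le\eta$ and $|V-\bar\nu|\le\eta$. The field $V$ is continuous outside $\Gamma$, and every outgoing curve meets $\Gamma$ finitely many times.*

*(b) The oscillation of $\bar\nu$ on any trajectory of $V$ is at most $\eta$.*

*(c) For every $\alpha>0$ there is $\delta>0$ such that, for all $0<s<t<R$, two trajectories within $\delta s$ of each other at level $s$ are within $\alpha t$ of each other at level $t$.*

*Proof.* Set $\mu_0=1/2$. For $k=1,\dots,n$, define successively
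$$m_k=\mu_{k-1}/4,\qquad J_k=(1+8/m_k)^{n^2},\qquad\theta_k=\eta/(4nJ_k),$$
and choose
$$0<\mu_k\le\min\{m_k,\ \theta_k,\ \mu(m_k,\theta_k),\ \eta/(C+1)\},$$
where $C$ is the constant of Lemma 2.3 (a). Take $\varepsilon=\mu_n$. Take $R\le r_0$ such that (2.1) holds and $|\bar\nu-\nu|\le\varepsilon$ on $D_R$.

Let $\mathcal L_k$ be a maximal $\mu_k/2$-separated family of $k$-dimensional subspaces, for the distance $\|\Pi_L-\Pi_{L'}\|$. For a member of $\mathcal L_k$, "admissible" will mean $\mu_k$-admissible. List all these subspaces by nondecreasing dimension as $L_1,\dots,L_M=\mathbb R^n$. Let $i(z)$ be the first index for which $L_i$ is admissible at $z$, and define
$$V(z)=Y_{L_{i(z)}}(z)/d(z).$$

If $L=L_{i(z)}$ has dimension $k$, then it is $m_k$-full at $z$. Otherwise, for some unit $\xi\in L$, every $v\in\mathcal V(z)$ would be at distance less than $m_k+\mu_k\le\mu_{k-1}/2$ from $L\cap\xi^\perp$. This is absurd for $k=1$. For $k>1$, it would make a member of $\mathcal L_{k-1}$ admissible.

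(a) The bounds follow from Lemma 2.3 (a). For $L\in\mathcal L_k$, let $\tau_L$ be the distance to the compact set
$$\{x:(x,v)\in\Sigma\text{ for some }v\text{ with }d_L(v)\ge\mu_k\},$$
with $\tau_L=+\infty$ if this set is empty. Put $g_0=0$ and $g_i=\max_{l\le i}\tau_{L_l}/100$. Each $g_i$ is $1/100$-Lipschitz or identically infinite, and
$$i(z)=i\iff g_{i-1}(z)\le d(z)<g_i(z).$$
Thus $V$ is continuous outside $\Gamma=D_R\cap\bigcup_i[d=g_i]$. Along an outgoing curve, $d-g$ has derivative at least $1/2$ whenever $g$ is $1/100$-Lipschitz. Each set $[d=g_i]$ is therefore met at most once.

(b) Along a trajectory, $i(\cdot)$ is nondecreasing, so the trajectory splits into intervals on which it is constant. On an interval whose subspace has dimension $k$, Lemma 2.4 applies after a change of time. The oscillation of $\bar\nu$ on the closure of this interval is thus at most $2\theta_k+2\varepsilon\le4\theta_k$.

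It suffices to show that at most $J_k$ subspaces of dimension $k$ occur. Let $L$ be the first one, used at a point $z$, and let $L'$ be a later one. Both are admissible at $z$, so $d_{L'}(\Pi_Lv)\le2\mu_k$ for $v\in\mathcal V(z)$. By fullness, the convex hull of $\pm\Pi_L\mathcal V(z)$ contains $L\cap B_{m_k}[0]$. Since $\dim L=\dim L'$, we get
$$\|\Pi_L-\Pi_{L'}\|=\max_{\xi\in L,\,|\xi|=1}d_{L'}(\xi)\le2\mu_k/m_k.$$
A volume comparison in the space of $n\times n$ matrices bounds the number of such members of $\mathcal L_k$ by $J_k$.

(c) Consider two trajectories from level $s$ to level $t$. Let $z_i$ and $\tilde z_i$ be their first points with $d\ge\min(t,g_i)$, and set
$$\delta_i=|z_i-\tilde z_i|/\min(d(z_i),d(\tilde z_i)).$$
The indices $0$ and $M$ correspond to the levels $s$ and $t$. It is enough to prove that $\delta_i\le C\sqrt{\delta_{i-1}}$ whenever $\delta_{i-1}$ is below a constant depending only on $n$.

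Between the points of indices $i-1$ and $i$, each curve either does not move or solves $\dot z=Y_{L_i}(z)$ after a change of time. Let the two durations be $T\le\tilde T$, exchanging the curves if needed. Let $y$ be the point of the second curve at time $T$. Lemma 2.4 (b), extended to the endpoint by continuity, gives
$$|z_i-y|\le C\sqrt{\delta_{i-1}}\,d(z_i).$$
This also holds if $T=0$. At $y$ we have $\min(t,g_i)-d\le2|z_i-y|$. By the rate of increase noted in (a), the remaining length from $y$ to $\tilde z_i$ is at most $5|z_i-y|$. The claim follows. ■

We now use these fields in successive shells and smooth the result. A smooth field $Z$ on $D$ is called *outgoing* if $|Z-\bar\nu|\le1/5$. By (3.1), each of its orbits crosses every level in $(0,r_0)$ exactly once. The orbits thus define homeomorphisms $H^Z_{s,t}:[d=s]\to[d=t]$.

Given sequences $(\eta_j)$ and $(r_j)$, let $\Omega_j(Z)$ be the largest oscillation of $\bar\nu$ on an orbit between the levels $r_{j+1}$ and $r_j$. Let
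$$\Delta_j(Z)=\max\big\{|H^Z_{r_j,r_1}(z)-H^Z_{r_j,r_1}(z')|:d(z)=d(z')=r_j,\ |z-z'|\le\eta_j^{1/3}r_j\big\}.$$

**Proposition 3.2** *There are positive sequences satisfying $\eta_{j+1}\le\eta_j/2$ and $r_j\le\min(\eta_j,r_{j-1}/8)$, and a smooth field $Z$ on $D$ with $|Z-\bar\nu|\le\eta_1$, such that for every $j\ge1$,*
$$|Z-\bar\nu|\le\eta_j\ \text{ on }[0<d\le(1-\eta_j)r_j],\qquad\Omega_j(Z)<2\eta_j,\qquad\Delta_{j+1}(Z)<1/j.\tag{3.2}$$

*Proof.* Start with $Z_1=\bar\nu$ and $r_1<\min(R(\eta_1),r_0/8)$. Suppose that $\eta_j$, $r_j<R(\eta_j)$ and $Z_j$ have been chosen, with $|Z_j-\bar\nu|\le\eta_1$ and with (3.2) valid for $Z_j$ at all indices below $j$.

Let $V$ be the field of Proposition 3.1 for $\eta_j$. Consider the curves that follow a trajectory of $V$ up to level $r_j$, and an orbit of $Z_j$ afterwards. By Proposition 3.1 (c) and the uniform continuity of $H^{Z_j}_{r_j,r_1}$, there is $\delta>0$ with the following property: two such curves within $\delta s$ of each other at any level $s<r_j$ are within $1/(2j)$ of each other at level $r_1$. Choose
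$$\eta_{j+1}\le\min(\eta_j/2,\delta^3),\qquad r_{j+1}<\min(R(\eta_{j+1}),\eta_{j+1},r_j/8).$$

Let $F$ equal $Z_j$ on $[d\ge r_j]$, $V$ on $[r_{j+1}/2\le d<r_j]$, and $\bar\nu$ on the rest of $D$. Extend $F-\bar\nu$ by zero outside $D$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[d\le r_j]$ and supported in $[d<2r_j]$, and set
$$Z^\epsilon=\bar\nu+(1-\chi)(Z_j-\bar\nu)+\chi\,\big((F-\bar\nu)*\varphi_\epsilon\big).$$
For $\epsilon<\eta_jr_j$, we have $|Z^\epsilon-\bar\nu|\le\eta_1$, and the first inequality of (3.2) holds for all indices up to $j$.

As $\epsilon\to0$, $Z^\epsilon$ converges to $F$ locally uniformly outside $\Gamma\cup[d=r_j]\cup[d=r_{j+1}/2]$. Any sequence of orbit arcs of $Z^\epsilon$ from level $r_{j+1}$ to level $r_1$, with $\epsilon\to0$, has a subsequence converging to an outgoing curve. This curve meets the exceptional set finitely many times, so by dominated convergence it is a trajectory of $F$. It is therefore one of the curves considered above, which gives
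$$\limsup_{\epsilon\to0}\Omega_j(Z^\epsilon)\le\eta_j,\qquad\limsup_{\epsilon\to0}\Delta_{j+1}(Z^\epsilon)\le1/(2j).$$
The same argument shows that the finitely many strict inequalities already satisfied by $Z_j$ persist for small $\epsilon$. We take $Z_{j+1}=Z^\epsilon$ for such an $\epsilon$.

Since $Z_{j+1}=Z_j$ on $[d\ge2r_j]$, the sequence is eventually constant on each compact subset of $D$. Its limit has the required properties. ■

## 4 Characterization of Fréchet regular sets by tubular neighborhoods

To obtain a conformal metric, we must replace $Z$ by a gradient. The following averaging lemma trades one term of a field for the gradient of a rapidly oscillating function.

**Lemma 4.1** *Let $X$ be a smooth field on $D$, let $b\in\mathcal C_c^\infty(D)$, and let $\zeta$ be a unit vector with $\langle X,\zeta\rangle>0$ on $\operatorname{supp}b$. Set*
$$\alpha=\langle X,\zeta\rangle+b^2,\qquad a=b\sqrt{2\alpha-b^2},\qquad u^\epsilon(z)=\epsilon a(z)\sin(\langle\zeta,z\rangle/\epsilon),$$
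*with $a=0$ outside $\operatorname{supp}b$. Then every uniform limit in $D$, as $\epsilon\to0$, of orbit arcs of $X+b^2\zeta+\nabla u^\epsilon$ is an orbit arc of $X$.*

*Proof.* Near $\operatorname{supp}b$ we have $\sqrt{\alpha^2-a^2}=\langle X,\zeta\rangle>0$, and the mean value of $(\alpha+a\cos s)^{-1}$ over a period is $(\alpha^2-a^2)^{-1/2}$. Hence
$$P(z,\vartheta)=\int_0^\vartheta\Big(\frac{\langle X(z),\zeta\rangle}{\alpha(z)+a(z)\cos s}-1\Big)ds,$$
extended by zero for $z\notin\operatorname{supp}b$, is smooth and periodic in $\vartheta$.

Along an orbit, put $\vartheta=\langle\zeta,z\rangle/\epsilon$. Then $\dot z=X+(b^2+a\cos\vartheta)\zeta+O(\epsilon)$ and $\epsilon\dot\vartheta=\alpha+a\cos\vartheta+O(\epsilon)$. It follows that
$$\frac d{dt}\big(z+\epsilon P(z,\vartheta)\zeta\big)=X(z)+O(\epsilon).$$
Integrating and letting $\epsilon\to0$ gives the result. ■

**Proposition 4.1** *There is $\rho\in\mathcal C^\infty(D)$ such that $\nabla\rho$ is outgoing, $\rho/d\to1$ and $\nabla\rho-\nu\to0$ as $d\to0$, and the following hold.*

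*(a) With a suitable origin of time, every orbit of $\nabla\rho$ extends to a $\mathcal C^1$ curve $\gamma$ on an interval $[0,T)$, with $(\gamma(0),\gamma'(0))\in\Sigma$. The convergence $\gamma'(t)\to\gamma'(0)$ is uniform over all orbits.*

*(b) Every element of $\Sigma$ is the initial pair $(\gamma(0),\gamma'(0))$ of exactly one orbit.*

*(c) The initial pair $(x(z),v(z))$ of the orbit through $z$ depends continuously on $z\in D$.*

*Proof.* We first construct $\rho$. Let $Z$ be given by Proposition 3.2, and set
$$\kappa=10\big(|Z-\bar\nu|^2+\rho_0^2\big)^{1/2},\qquad X_0=(1-\kappa)Z,\qquad W=\bar\nu-X_0.$$
The function $\kappa$ is smooth and positive. It is at most $30\eta_1$ on $D$, and at most $30\eta_j$ where $d\le(1-\eta_j)r_j$. The fields $X_0$ and $Z$ have the same orbits, and $|W/\kappa-\bar\nu|\le1/10$.

Near any point, $W$ is therefore a combination, with smooth positive coefficients, of a basis of unit vectors $\zeta$ satisfying $\langle\zeta,\bar\nu\rangle\ge1/2$. Glue these representations with a locally finite partition of unity consisting of squares of smooth functions, with compact supports and multiplicity at most $n+1$. We obtain a locally finite sum
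$$W=\sum_{i\ge1}b_i^2\zeta_i,\qquad b_i\in\mathcal C_c^\infty(D),\qquad\langle\zeta_i,\bar\nu\rangle\ge1/2\ \text{ on }\operatorname{supp}b_i.\tag{4.1}$$
At each point at most $n(n+1)$ terms are nonzero, and $\sum b_i^2\le2\langle W,\bar\nu\rangle\le3\kappa$.

Define successively
$$X_i=X_{i-1}+b_i^2\zeta_i+\nabla u_i=\bar\nu+\sum_{l\le i}\nabla u_l-\sum_{l>i}b_l^2\zeta_l,$$
where $u_i$ is the function of Lemma 4.1 for $X_{i-1},b_i,\zeta_i$. If $X_{i-1}$ is outgoing, the lemma applies by (4.1). For small $\epsilon$ we then have $|u_i|\le2^{-i}d^2$ and $|\nabla u_i|\le C|b_i|+2^{-i}\kappa$. By induction,
$$|X_i-\bar\nu|\le C\sqrt\kappa\le1/5.\tag{4.2}$$
The last inequality is the condition imposed on $\eta_1$.

We restrict $\epsilon$ further at each step. The modification has compact support, so it affects finitely many $\Omega_j$. By Lemma 4.1 and compactness, we can keep $\Omega_j(X_i)<2\eta_j$ for all $j$.

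For all large $j$, the map $H^{X_i}_{r_j,r_1}$ is $H^{X_{i-1}}_{r_j,r_1}$ followed by one fixed homeomorphism of $[d=r_1]$. Hence the property $\lim_j\Delta_j=0$ passes from $X_{i-1}$ to $X_i$. Choose $j_i>i$ with $\Delta_{j_i}(X_i)<1/i$. At every later step, we use Lemma 4.1 to preserve the finitely many inequalities of this kind chosen so far.

Set $\rho=\rho_0+\sum u_i$. Then $\rho/d\to1$, and on each compact subset of $D$ we have $\nabla\rho=X_i$ for large $i$. Therefore $\nabla\rho$ is outgoing and
$$|\nabla\rho-\bar\nu|\le C\sqrt{\eta_j}\ \text{ on }[0<d\le(1-\eta_j)r_j],\qquad\Omega_j(\nabla\rho)<2\eta_j,\qquad\Delta_{j_i}(\nabla\rho)<1/i.\tag{4.3}$$

(a) By (3.1), an orbit followed backwards reaches a point $x\in S$ in finite time, which we take as the origin of time. By (4.3), $\bar\nu(\gamma(t))$ has a limit $v$ as $t\to0$, and
$$|\bar\nu(\gamma)-v|\le4\eta_j\qquad\text{where }d(\gamma)\le r_j.\tag{4.4}$$
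The pair $(x,v)$ is the limit of $(\pi(\gamma),\nu(\gamma))$, so it belongs to $\Sigma$. The uniform convergence of $\gamma'$ follows from (4.3) and (4.4).

(c) Let $z_s$ be the point at level $s$ on the orbit of $z$. As $s\to0$, the continuous maps $z\mapsto(z_s,\bar\nu(z_s))$ converge uniformly to $z\mapsto(x(z),v(z))$.

(b) Let an orbit with initial pair $(x,v)$ reach level $r_j$ at time $T_j$. Before that, it spends a time at most $2\eta_jr_j$ above the level $(1-\eta_j)r_j$. Hence
$$\int_0^{T_j}|\gamma'-v|\,dt\le C\sqrt{\eta_j}\,r_j.$$
Since $|\nu(\gamma)-v|\le5\eta_j$ on this arc, (1.2) gives $|T_j-r_j|\le C\sqrt{\eta_j}\,r_j$. Thus
$$|\gamma(T_j)-x-r_jv|\le C\sqrt{\eta_j}\,r_j.$$
For large $j$, two orbits with the same initial pair are therefore within $\eta_j^{1/3}r_j$ of each other at level $r_j$. By (4.3), their distance at level $r_1$ is less than $1/i$ for all large $i$. So the two orbits coincide.

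By (c), the set of initial pairs is compact, being the image of $[d=r_1]$. Given $(x,v)\in\Sigma$, Lemma 2.1 shows that $y_s=x+sv$ lies in $D$ for small $s>0$, and that $\nu(y_s)\to v$. By (3.1) and (4.4), $(x(y_s),v(y_s))\to(x,v)$. Hence $(x,v)$ is an initial pair. ■

Set $x(z)=z$, $v(z)=0$ and $\rho(z)=0$ for $z\in S$. By (3.1),
$$|z-x(z)|\le2d(z),\tag{4.5}$$
so $x(\cdot)$ is continuous on $[d<r_0]$. Any function that increases along the orbits can now serve as a radial coordinate.

**Lemma 4.2** *Let $O\subset\mathbb R^n$ be open, let $0<s<r_0$, and let $Q=\{z:d(z)\le s,\ x(z)\in\overline O\}$. Let $f$ be continuous on $Q$, zero on $Q\cap S$, strictly increasing along the orbits, and at least $r>0$ on $Q\cap[d=s]$. Then $z\mapsto(x(z),f(z)v(z))$ is a homeomorphism from the open set*
$$\{z:d(z)<s,\ x(z)\in O,\ f(z)<r\}$$
*onto $\{(x,v)\in\mathcal N_r:x\in O\}$.*

*Proof.* By Proposition 4.1 and (4.5), the map is continuous and injective on the compact set $Q$, hence an embedding. The description of the image follows from Proposition 4.1 (b) and the intermediate value theorem. ■

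For a continuous $\beta:\mathbb R^n\to(0,+\infty)$, the $\beta$-length of a path is $\int\beta(\gamma)|\gamma'|$. We write $d^\beta(z)$ for the infimum of the $\beta$-lengths of paths from $S$ to $z$. A map $E:\mathcal N_r\to\mathbb R^n$ is called *normal* if $E(x,0)=x$ and
$$E(x,v)=x+v+o(|v|)\qquad\text{as }v\to0,\text{ uniformly in }x.$$

**Theorem 4.1 Tubular neighborhood theorem.** *For a nonempty compact set $S\subset\mathbb R^n$, the following properties are equivalent.*

*(a) $S$ is Fréchet regular at each of its points.*

*(b) There are $r>0$, a continuous $\beta:\mathbb R^n\to(0,+\infty)$ equal to $1$ on $S$, and a normal homeomorphism $E:\mathcal N_r\to[d^\beta<r]$ such that $d^\beta(E(x,v))=|v|$. Moreover, up to parametrization, $t\in[0,1]\mapsto E(x,tv)$ is the only path of least $\beta$-length from $S$ to $E(x,v)$.*

*(c) There are $r>0$ and a normal homeomorphism $E:\mathcal N_r\to[d_S<r]$ such that $d_S(E(x,v))=|v|$.*

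*In (b), one can take $\beta$ of class $\mathcal C^\infty$ outside $S$ and $d^\beta$ of class $\mathcal C^\infty$ on $[0<d^\beta<r]$. The shortest paths are then the Euclidean gradient lines of $d^\beta$.*

*Proof.* Assume (a). Apply Lemma 4.2 with $O=\mathbb R^n$, $s=r_1$, $f=d$ or $f=\rho$, and $r=\min_{[d=r_1]}f$. Let $E$ be the inverse homeomorphism. Along the orbit with initial pair $(x,v)$ we have, uniformly, $\gamma(t)=x+tv+o(t)$ and $f(\gamma(t))=t+o(t)$. Hence $E$ is normal. The choice $f=d$ gives (c).

For $f=\rho$, take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[d\le r_1]$ and supported in $[d<r_0]$. Set $\beta=1+\chi(|\nabla\rho|-1)$ on $D$ and $\beta=1$ elsewhere. This function is positive, continuous, and smooth outside $S$.

A path from $S$ to $z$ within $[d\le r_1]$ has $\beta$-length at least $\rho(z)$. Equality holds exactly when the path follows the orbit of $\nabla\rho$ through $z$. In particular, any path from $S$ that reaches level $r_1$ has $\beta$-length at least $r$. Therefore $[d^\beta<r]=[d<r_1]\cap[\rho<r]$, and $d^\beta=\rho$ on this set. This proves (b) and the last assertion.

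Conversely, assume (b) or (c). In case (b), straight segments give $d^\beta\le(1+o(1))d$ near $S$. In both cases it follows that $d(x+sv)\ge(1-o(1))s$ as $s\to0$, uniformly for $(x,v)\in\Sigma$. Given $\varepsilon>0$, we thus have, for all small $s$ and all $y\in S$,
$$|y-x-sv|^2\ge(1-\varepsilon^2)s^2,\qquad\text{that is,}\qquad2s\langle v,y-x\rangle\le|y-x|^2+\varepsilon^2s^2.$$
For $y\neq x$ close to $x$, the choice $s=|y-x|/\varepsilon$ gives (1.1). ■

**Remark 4.1** In general $\beta$ cannot be smooth across $S$, since by [4] the set would then have positive reach for the Euclidean metric.

## 5 Applications to error bounds

Let $Y$ be a Banach space and $K\subset Y$ a closed set. Let $\phi$ be a $\mathcal C^1$ map from an open subset of $\mathbb R^n$ into $Y$, and let $\bar x\in S=\phi^{-1}(K)$. Throughout this section, $K$ is Fréchet regular at all its points near $\phi(\bar x)$. This covers every closed convex set. It is slightly more than is assumed in [2], where only points of $\phi(S)$ are involved.

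The inner data of the system are collected in the set of Karush-Kuhn-Tucker pairs
$$\Lambda=\{(x,\phi'(x)^*\xi):x\in S\text{ near }\bar x,\ \xi\in N_K(\phi(x))\}.$$
We need two preliminary facts. The first reduces local questions to compact sets.

**Lemma 5.1** *If a locally closed set $S\subset\mathbb R^n$ is Fréchet regular at all its points near $\bar x$, then $S'=S\cap B_\delta[\bar x]$ is compact and Fréchet regular at all its points, for small $\delta>0$.*

*Proof.* Let $x\in S$ with $|x-\bar x|=\delta$, and let $\zeta=(x-\bar x)/\delta$. For small $\delta$, (1.1) gives $\langle v,\zeta\rangle\ge-|v|/2$ for $v\in N_S(x)$. Hence $|v+t\zeta|\ge(|v|+t)/2$ for $t\ge0$. The intersection rule [18, Theorem 6.42] then gives $N_{S'}(x)\subset N_S(x)+\mathbb R_+\zeta$. Since $\langle\zeta,y-x\rangle\le0$ for $y\in S'$, inequality (1.1) for $S$ implies (1.1) for $S'$, with $2\varepsilon$ in place of $\varepsilon$. ■

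The second is an approximate convexity property of the kind studied in [16]. We prove it in the form needed here.

**Lemma 5.2** *Let $\varepsilon\in(0,1)$. For all $y_0\in K$ and $y\in Y$ close enough to $\phi(\bar x)$, and all $\lambda\in[0,1/10]$,*
$$d_K(y+\lambda(y_0-y))\le(1-\lambda)d_K(y)+4\varepsilon\lambda\|y-y_0\|.$$

*Proof.* Let $y_1\in K\setminus\{y_0\}$ be close to $\phi(\bar x)$, and put $w=y_0-y_1$ and $\ell=\|w\|$. Apply Ekeland's principle to
$$F(y',s)=\|y'-y_1-sw\|-2\varepsilon\ell s$$
on $K\times[0,\lambda]$, starting from $(y_1,0)$, with the metric induced by the norm $\frac\varepsilon4(\|y'\|+\ell|s|)$. The resulting point $(y',s)$ satisfies $F(y',s)\le0$, hence $\|y_0-y'\|\le2\ell$.

Suppose that $s<\lambda$. Using (1.1) with $\varepsilon/10$, we get, for $\xi\in N_K(y')$ with $\|\xi\|\le1$,
$$(1-s)\langle\xi,w\rangle=\langle\xi,y_0-y'\rangle+\langle\xi,y'-y_1-sw\rangle\le\tfrac25\varepsilon\ell.$$
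By separation, some Clarke tangent vector $u$ to $K$ at $y'$ satisfies $\|u-w\|\le\varepsilon\ell$. Moving to a point $(y'+tu+o(t),s+t)$ of $K\times[0,\lambda]$ decreases $F$ by at least $\varepsilon\ell t+o(t)$, over a distance of at most $\frac34\varepsilon\ell t+o(t)$. This contradicts Ekeland's principle.

Hence $s=\lambda$ and $d_K(y_1+\lambda w)\le2\varepsilon\lambda\ell$. It follows that
$$d_K(y+\lambda(y_0-y))\le(1-\lambda)\|y-y_1\|+2\varepsilon\lambda\|y_0-y_1\|,$$
which also holds for $y_1=y_0$. We conclude by letting $\|y-y_1\|$ tend to $d_K(y)\le\|y-y_0\|$. ■

**Theorem 5.1 Normal form of the residual.** *Under the assumptions of this section, the following properties are equivalent.*

*(a) There is $\tau>0$ such that $\tau d_S\le d_K\circ\phi$ near $\bar x$.*

*(b) There is $\tau>0$ such that, for $x\in S$ near $\bar x$, every Fréchet normal to $S$ at $x$ of norm at most $\tau$ has the form $\phi'(x)^*\xi$, with $\xi\in N_K(\phi(x))$ and $\|\xi\|\le1$.*

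*(c) There are $c>0$ and a homeomorphism $\Phi$ from a neighborhood of $(\bar x,0)$ in $\Lambda$ onto a neighborhood of $\bar x$ in $\mathbb R^n$ such that*
$$d_K\big(\phi(\Phi(x,v))\big)=|v|,\qquad|\Phi(x,v)-x|\le c|v|.$$

*Proof.* The equivalence of (a) and (b) is [2, Theorem 3.2]. Property (c) gives (a) at once, with $\tau=1/c$.

Assume (a), and set $f=d_K\circ\phi$. By [2, Theorem 3.1], $S$ is Fréchet regular near $\bar x$, and $N_S(x)=\phi'(x)^*N_K(\phi(x))$ there. Thus $\Lambda$ is locally the normal bundle of $S$. By Lemma 5.1, we may replace $S$ by a compact Fréchet regular set that agrees with it near $\bar x$. Let $\rho$ be given by Proposition 4.1.

We show that $f$ increases along the orbits near $\bar x$. Let $c_0$ be a Lipschitz constant of $\phi$ near $\bar x$, and let $\varepsilon\in(0,1)$. For $z\notin S$ close to $\bar x$,
$$\|\phi(\pi(z))-\phi(z)+d(z)\phi'(z)\nu(z)\|\le\varepsilon d(z).$$
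Lemma 5.2, with $y=\phi(z)$ and $y_0=\phi(\pi(z))$, then gives
$$\limsup_{t\downarrow0}\frac{f(z-t\nu(z))-f(z)}t\le-\frac{f(z)}{d(z)}+(4c_0+1)\varepsilon\le-\tau+(4c_0+1)\varepsilon.$$
Take $\varepsilon$ small. Since $f$ is Lipschitz and $\nabla\rho-\nu\to0$, we get $(f\circ\gamma)'\ge\tau/2$ a.e. along the orbits in a small ball $B_{2\delta}[\bar x]$.

Apply Lemma 4.2 with $O=B_\delta(\bar x)$, $s=\delta/2$ and $r=\tau\delta/2$. By (4.5), the corresponding set $Q$ lies in $B_{2\delta}[\bar x]$. The inverse homeomorphism $\Phi$ satisfies $f(\Phi(x,v))=|v|$. By (4.5) and (a), it also satisfies $|\Phi(x,v)-x|\le2|v|/\tau$. ■

In particular, the inner data classify residuals up to homeomorphism.

**Corollary 5.1** *Consider two systems as above, with error bounds at $\bar x_1$ and $\bar x_2$, and with residuals $f_1$ and $f_2$. The following properties are equivalent.*

*(a) There is a germ of homeomorphism $H:(\mathbb R^n,\bar x_1)\to(\mathbb R^n,\bar x_2)$ with $f_2\circ H=f_1$.*

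*(b) There is a germ of homeomorphism $h:(\Lambda_1,(\bar x_1,0))\to(\Lambda_2,(\bar x_2,0))$ that preserves $|v|$.*

*Proof.* With the maps of Theorem 5.1, relate $H$ and $h$ by $H\circ\Phi_1=\Phi_2\circ h$. ■

A topological manifold of positive reach is a $\mathcal C^{1,1}$ submanifold [13]. The tubular neighborhood gives a first-order counterpart of this result.

**Corollary 5.2** *Suppose that the system has an error bound at $\bar x$, and that near $\bar x$ the set $S$ is a topological $k$-manifold without boundary. Then $S$ is a $\mathcal C^1$ submanifold near $\bar x$.*

*Proof.* The case $k=n$ follows from invariance of domain, so let $k<n$. Localize as in the proof of Theorem 5.1, and take $E$ from Theorem 4.1 (c). Fix $x\in S$ near $\bar x$. Let $(A_i)$ be a decreasing basis of open neighborhoods of $x$ in $S$, each homeomorphic to $\mathbb R^k$. For large $i$, the open sets
$$U_i=E(\{(y,v)\in\mathcal N_{1/i}:y\in A_i\})$$
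form a basis of neighborhoods of $x$ in $\mathbb R^n$. Moreover, $U_i\setminus S$ is homotopy equivalent to $\{(y,v)\in\Sigma:y\in A_i\}$, compatibly with the inclusions.

We use Čech cohomology with coefficients in $\mathbb Z_2$. Duality for topological submanifolds [8, Chapter VIII] gives $H^{n-k}(U_i,U_i\setminus S)\cong H^0(A_i)=\mathbb Z_2$, compatibly with restrictions. Passing to the direct limit in the exact sequences of these pairs, we obtain
$$\widetilde H^{\,n-k-1}\big(\{v\in N_S(x):|v|=1\}\big)=\mathbb Z_2.$$
A closed convex cone that is not a subspace meets the unit sphere in a contractible set. Hence $N_S(x)$ is a subspace of dimension $n-k$. It depends continuously on $x$, because $\Sigma$ is closed.

By (1.1), applied to $v$ and $-v$, the distance from $y-x$ to $N_S(x)^\perp$ is $o(|y-x|)$, uniformly for $x,y\in S$ near $\bar x$. The orthogonal projection onto $N_S(\bar x)^\perp$ is therefore bi-Lipschitz on $S$ near $\bar x$. Its image is open, by invariance of domain. Thus $S$ is locally the graph of a differentiable map whose tangent spaces $N_S(x)^\perp$ vary continuously. ■
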